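# Extrapolation and projection methods for linear systems: a short proof of their equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sidi showed that minimal polynomial extrapolation, reduced rank extrapolation, and the topological epsilon algorithm, applied to a stationary linear iteration, give the same approximations as the Arnoldi, generalized conjugate residual, and Lanczos methods respectively, whenever these approximations are well defined. He also showed that these three methods and modified minimal polynomial extrapolation are Krylov subspace methods. We derive these results from one elementary lemma on orbits of the iteration, applied to the orbit of the initial vector and to the orbit of the extrapolated vector. The proof of equivalence uses no polynomials, determinants, inverses, or exact solution. It holds in any complex inner product space, provided that, for the Lanczos method, the operator has an adjoint.

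**Keywords:** Vector extrapolation, projection methods, Krylov subspaces, affine hulls, stationary iterations.

## 1. Introduction

This note gives a simpler proof of the main results of Sidi [18, Theorems 2.3 and 2.4], which identify vector extrapolation methods, applied to linearly generated sequences, with projection methods. Four extrapolation methods are involved: minimal polynomial extrapolation (MPE), due to Cabay and Jackson [4]; reduced rank extrapolation (RRE), due to Eddy [6] and Mešina [12]; modified minimal polynomial extrapolation (MMPE), in the form given by Sidi, Ford and Smith [21]; and Brezinski's topological epsilon algorithm (TEA) [2]. Their counterparts are the Arnoldi method as adapted to linear systems by Saad [13], the generalized conjugate residual method (GCR) of Eisenstat, Elman and Schultz [7], and the method of Lanczos [11,14].

Parts of the result are credited in [18] to Beuneu [1] and Brezinski [3]. Later treatments include those of Gander, Golub and Gruntz [8] and Jbilou and Sadok [10], Sidi's book [20], and the surveys of Saad [15] and Jbilou [9]. The usual arguments express the iterates through powers of the iteration operator $A$, and then translate the resulting subspaces into those of the system operator $C=I-A$.

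We avoid that translation by using two facts. First, the steps of any orbit of the iteration span a Krylov subspace of $C$. Second, an affine combination of shifted orbits is again an orbit. The first fact settles MPE, RRE, and MMPE. The second allows the first to be reused for TEA.

Section 2 contains the definitions and the complete proof of equivalence. In Section 3 we recover the formulations used in [18]. In Section 4 we compare the proof with earlier ones and give the sources of its ingredients.

## 2. Extrapolation and projection along orbits

Let $\boldsymbol B$ be a complex inner product space whose inner product $(\cdot,\cdot)$ is linear in its second argument. Let $A$ be a linear operator on $\boldsymbol B$, let $b\in\boldsymbol B$, and put

$$C=I-A,\qquad r(x)=b-Cx. \tag{2.1}$$

We do not assume that $C$ is invertible. For TEA and the Lanczos method we assume, as is done in [18], that the adjoint exists.

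An *orbit* is a sequence $y_0,y_1,\ldots$ with $y_{j+1}=Ay_j+b$, that is, with

$$y_{j+1}-y_j=r(y_j),\quad j\geq0. \tag{2.2}$$

We write $K_k(T,v)=\operatorname{span}\{v,Tv,\ldots,T^{k-1}v\}$, with $K_0(T,v)=\{0\}$.

### 2.1. *Definitions of the methods*

Fix an orbit $x_0,x_1,\ldots$, and set

$$u_j=x_{j+1}-x_j=r(x_j),\qquad w_j=u_{j+1}-u_j=-Cu_j. \tag{2.3}$$

An *extrapolant* of order $k$ is a vector $y=\sum_{j=0}^k\gamma_jx_j$ whose coefficients satisfy

$$\sum_{j=0}^k\gamma_j=1,\qquad \sum_{j=0}^k u_{i,j}\gamma_j=0,\quad 0\leq i<k. \tag{2.4}$$

A *projection iterate* of order $k$ is a vector $z$ satisfying

$$z\in x_0+K_k(C,u_0),\qquad r(z)\perp L_k. \tag{2.5}$$

The scalars $u_{i,j}$ and the subspaces $L_k$ are given in the following table, in which $q$ is a fixed vector and $q_0,\ldots,q_{k-1}$ are fixed linearly independent vectors.

| Extrapolation method | $u_{i,j}$ | Projection method | $L_k$ |
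|---|---|---|---|
| MPE | $(u_i,u_j)$ | Arnoldi | $K_k(C,u_0)$ |
| RRE | $(w_i,u_j)$ | GCR | $C\,K_k(C,u_0)$ |
| MMPE | $(q_i,u_j)$ | fixed test vectors | $\operatorname{span}\{q_0,\ldots,q_{k-1}\}$ |
| TEA | $(q,u_{i+j})$ | Lanczos | $K_k(C^*,q)$ |

When (2.4) has a unique solution, we denote the extrapolant by $s_k$ and say that it is *well defined*. The vector $s_{n,k}$ of [18] is $s_k$ for the orbit $x_n,x_{n+1},\ldots$, so nothing is lost by starting at $x_0$.

### 2.2. *The subspace spanned by an orbit*

**Lemma 2.1.** *For every orbit $y_0,y_1,\ldots$ and every $k\geq0$, the subspace*

$$D_k=\operatorname{span}\{r(y_0),\ldots,r(y_{k-1})\}$$

*equals $K_k(C,r(y_0))$, and the affine hull of $y_0,\ldots,y_k$ is $y_0+D_k$.*

**Proof.** The affine hull of finitely many vectors is the first vector plus the span of the successive differences. By (2.2), this gives the second assertion. Similarly, $D_{k+1}$ is spanned by $r(y_0)$ and the differences $r(y_{j+1})-r(y_j)=-Cr(y_j)$, $0\leq j<k$. Hence

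$$D_{k+1}=\operatorname{span}\{r(y_0)\}+CD_k,\qquad D_0=\{0\},$$

which is the recursion that generates $K_k(C,r(y_0))$. □

### 2.3. *The equivalence theorem*

**Theorem 2.2.** *For each row of the table and every $k\geq0$, the extrapolants of order $k$ are exactly the projection iterates of order $k$. In particular, if $s_k$ is well defined, then (2.5) has exactly one solution $z_k$, and*

$$s_k=z_k. \tag{2.6}$$

**Proof.** By Lemma 2.1, the vectors $y=\sum_{j=0}^k\gamma_jx_j$ with $\sum_j\gamma_j=1$ are exactly the points of $x_0+K_k(C,u_0)$. Fix such coefficients and put $y_i=\sum_j\gamma_jx_{i+j}$. Since $r$ preserves affine combinations,

$$r(y_i)=\sum_{j=0}^k\gamma_ju_{i+j}=y_{i+1}-y_i. \tag{2.7}$$

Thus $y_0,y_1,\ldots$ is the orbit of $y$, and the remaining equations in (2.4) read

$$
\begin{aligned}
r(y)&\perp u_0,\ldots,u_{k-1} &&\text{for MPE},\\
r(y)&\perp Cu_0,\ldots,Cu_{k-1} &&\text{for RRE},\\
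r(y)&\perp q_0,\ldots,q_{k-1} &&\text{for MMPE},\\
q&\perp r(y_0),\ldots,r(y_{k-1}) &&\text{for TEA}.
\end{aligned}
$$

By Lemma 2.1, the $u_i$ listed here span $K_k(C,u_0)$, and the $r(y_i)$ span $K_k(C,r(y))$. Since $(q,C^ir(y))=(C^{*i}q,r(y))$, each of the four lines says precisely that $r(y)\perp L_k$. □

Equation (2.6) for the first, second, and fourth rows is Theorem 2.4 of [18].

## 3. Other formulations

Nothing in this section is needed for Theorem 2.2. We record how its statement matches the other ways in which the methods are described.

### 3.1. *Subspaces generated by the iteration operator*

Theorem 2.3 of [18] is stated in terms of $A$. It is the following corollary, applied to the orbit starting at $x_n$.

**Corollary 3.1.** *For all $k\geq0$ we have $\operatorname{span}\{u_0,\ldots,u_{k-1}\}=K_k(A,u_0)$ and $\operatorname{span}\{w_0,\ldots,w_{k-1}\}=K_k(A,w_0)$. If $s_k$ is well defined, then*

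$$r(s_k)=\sum_{j=0}^k\gamma_ju_j\in K_{k+1}(A,u_0),\qquad r(s_k)\perp L_k. \tag{3.1}$$

*Moreover, $L_k$ equals $K_k(A,u_0)$ for MPE, $K_k(A,w_0)$ for RRE, $K_k(G,q_0)$ for MMPE with a suitable linear operator $G$, and $K_k(A^*,q)$ for TEA.*

**Proof.** By (2.3), $u_{j+1}=Au_j$, and hence $w_{j+1}=Aw_j$. This gives the two spans, and then (3.1) follows from (2.7) and Theorem 2.2. The expressions for MPE and RRE follow from Lemma 2.1 and $w_j=-Cu_j$.

For MMPE, set $Gq_i=q_{i+1}$ for $0\leq i<k-1$, and let $G$ vanish on the orthogonal complement of these $q_i$. Their linear independence makes this possible.

For TEA, apply Lemma 2.1 to the equation $C^*y=q$ with $y_0=0$. The residuals along this orbit are $A^{*j}q$, so $K_k(A^*,q)=K_k(C^*,q)$. □

Thus the Lanczos method is the same whether it is defined with $C^*$ or, as in [18], with $A^*$. Also, MMPE is the Lanczos method with $G$ and $q_0$ in place of $C^*$ and $q$, as suggested in the remark following Theorem 2.4 of [18].

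### 3.2. *Orthogonality to earlier residuals*

The Arnoldi and GCR iterates are also described in [18] as the vectors $z_k\in x_0+K_k(C,u_0)$ determined by

$$(r(z_i),r(z_k))=0\quad\text{or}\quad(Cr(z_i),r(z_k))=0,\qquad 0\leq i<k, \tag{3.2}$$

respectively. For $i<k$ we have $r(z_i)\in u_0+CK_i(C,u_0)\subseteq K_k(C,u_0)$. By Theorem 2.2, a well defined $s_k$ for MPE or RRE therefore satisfies the corresponding requirements. Whenever these requirements determine $z_k$, it follows that $z_k=s_k$.

### 3.3. *The GCR recursion*

For the Arnoldi and Lanczos methods, (2.5) is the standard definition [13,14]. For GCR it is a standard property [7], which we verify for completeness. Starting from $z_0=x_0$, GCR computes

$$p_j=r(z_j)+\sum_{i<j}\beta_{ij}p_i,\qquad z_{j+1}=z_j+\alpha_jp_j. \tag{3.3}$$

The $\beta_{ij}$ are chosen to make $Cp_j\perp Cp_i$ for $i<j$, and $\alpha_j$ is chosen to make $r(z_{j+1})\perp Cp_j$.

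Suppose that the first $k$ steps do not break down, that is, $Cp_j\neq0$ for $j<k$. By induction, $z_j\in x_0+K_j(C,u_0)$ and $p_j\in K_{j+1}(C,u_0)$. The $k$ nonzero orthogonal vectors $Cp_0,\ldots,Cp_{k-1}$ lie in $CK_k(C,u_0)$, whose dimension is at most $k$, so they span it. Step $j$ makes the residual orthogonal to $Cp_j$, and later steps preserve this. Hence $z_k$ satisfies (2.5).

**Note.** Any statement about the recursion itself, including that of [18], must be read as holding until breakdown. If $C$ is a real rotation of the plane through a right angle and $u_0$ is real and nonzero, then $\alpha_0=0$ and $p_1=0$, although $s_2$ for RRE is well defined and solves $Cx=b$. Theorem 2.2 is unaffected. Its second row describes the minimizers of $\|r(z)\|$ on $x_0+K_k(C,u_0)$, so it applies equally to GMRES [16].

## 4. Comparison with earlier proofs

The proof in [18] places both residuals in a Krylov subspace of $A$ and compares their orthogonality conditions. It leaves implicit that the two methods search the same affine set. Later arguments supply this step in one of three ways.

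(1) One replaces the $\gamma_j$ by their partial sums to obtain $s_k=x_0+\sum_j\xi_ju_j$, inserts $u_j=A^ju_0$, and passes from $A$ to $I-A$. See [19, eq. (2.7)] for the change of coefficients, and [15, Sections 2.5 and 2.6] and [20].

(2) One writes $s_k$ as a Schur complement and recognizes a projector in the formula for its residual [10]. This requires the projected matrix to be nonsingular.

(3) One introduces the solution $s$ and writes $s_k-s=p(A)(x_0-s)$ with $p(1)=1$. The substitution $\lambda\mapsto1-\lambda$ then gives the error polynomial of a Krylov subspace method. This representation is classical for semi-iterative methods [22] and appears in [18, Lemma 4.1].

In each case the test spaces must also be converted to those of $C$, and for TEA to those of $C^*$. In Section 2 a single recursion gives the search space and the MPE and RRE test spaces. The same recursion, on the orbit of $y$, gives the Lanczos condition. No second set of coefficients or second family of Krylov subspaces is introduced. Nor is any rank or uniqueness argument needed, because the two solution sets are shown to be equal even when they are empty or infinite. The earlier proofs are not long, so the saving is modest and consists of these omitted steps.

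The ingredients themselves are known. Lemma 2.1 is a form of the invariance of Krylov subspaces under shifts of the operator, and we have proved it directly. A related induction on spans underlies Walker and Ni's comparison of Anderson acceleration with GMRES [23]. Collard and Lindstrom [5, Proposition 19] identify affine hulls of Douglas–Rachford iterates with affine Krylov spaces. The case $i=0$ of (2.7) is equation (2.24) of [18], and $y_1-y_0$ is the generalized residual used in [10]. Shifted combinations with common coefficients go back to Shanks [17] and to the construction of TEA [2]. What we contribute is the arrangement of the argument, in particular reading the TEA equations as a statement about the orbit of the extrapolant, so that one lemma covers all four methods.
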